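\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm}

\newcommand{\sd}{\ensuremath{\mathit{SD}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Open}{\textsc{Open}}
\newcommand{\Refine}{\textsc{Refine}}

\title{Blocker-First Refinement: an SD-Efficient Probabilistic Social Choice Function with Very Strong Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A randomized voting rule should reward every agent for voting, and it should never return a lottery that is Pareto dominated. Brandl, Brandt, and Hofbauer (2015) asked whether, for preferences with ties, the strongest stochastic dominance (SD) versions of these two requirements can be met together. The polynomial-time RMEC rule of Aziz, Luo, and Rizkallah satisfies very strong SD-participation, but it is only ex post efficient. We present an anonymous rule, Blocker-First Refinement (BFR), that is SD-efficient and satisfies very strong SD-participation for all weak orders and all numbers of agents and alternatives. Its outcome can be computed exactly in polynomial time as a list of floating-point weights, and sampled exactly in expected polynomial time. BFR is not neutral and does not give proportional shares. We show that some such loss is unavoidable: with sufficiently many agents and a suitably large set of alternatives, no anonymous, neutral and SD-efficient rule satisfies proportional share and strong SD-participation.
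\end{abstract}

\section{Introduction}

A \emph{probabilistic social choice function (PSCF)} turns the ordinal preferences of agents into a lottery over alternatives. Since a lottery can be changed by arbitrarily small amounts, one may hope that every single ballot moves the outcome in favour of the agent who casts it. One would also like the outcome to be efficient, so that no other lottery is better for some agent and as good for all. When lotteries are compared by \emph{stochastic dominance} (\sd), these goals are called \emph{very strong \sd-participation} and \emph{\sd-efficiency}.

Brandl, Brandt, and Hofbauer~\cite{BBH15} showed that each goal is compatible with a relaxation of the other. Random serial dictatorship (RSD) satisfies very strong \sd-participation and ex post efficiency. The uniform lottery over the Borda winners (BO) satisfies strong \sd-participation and \sd-efficiency. They left open whether one rule can meet both goals in full. Aziz, Luo, and Rizkallah~\cite{ALR18} showed that their Rank Maximal Equal Contribution rule (RMEC) obtains the two guarantees of RSD in polynomial time. Like RSD, it is anonymous and neutral, satisfies proportional share, and fails \sd-efficiency.

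\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
Properties & \ RSD\ & \ BO\ & \ RMEC\ & \ BFR\ \\
\midrule
\sd-efficient & -- & + & -- & +\\
Ex post efficient & + & + & + & +\\
\midrule
Very strong \sd-participation & + & -- & + & +\\
Strong \sd-participation & + & + & + & +\\
\midrule
Anonymous & + & + & + & +\\
Neutral & + & + & + & --\\
Proportional share & + & -- & + & --\\
\midrule
Polynomial-time computable & \#P-hard & + & + & \phantom{$^*$}+$^*$\\
\bottomrule
\end{tabular}
\smallskip
\caption{BFR and the closest earlier rules. $^*$The outcome is given exactly by weights $\mu\,2^{-h}$, with $\mu$ rational and $h$ written in binary. By Theorem~\ref{thm:impossible}, no rule has a + in every row.}
\label{tab:compare}
\end{table}

\paragraph{Contributions}
We introduce the rule Blocker-First Refinement (BFR). It raises the efficiency guarantee of RMEC from ex post efficiency to \sd-efficiency while keeping very strong \sd-participation and a polynomial running time. In particular, the question of~\cite{BBH15} has a positive answer.

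\begin{theorem}\label{thm:main}
For all weak orders and all numbers of agents and alternatives, BFR is anonymous and \sd-efficient and satisfies very strong \sd-participation. Its probabilities are proportional to weights $\mu\,2^{-h}$, where the rational numbers $\mu$ and the binary integers $h$ are computable in polynomial time. An alternative can be drawn from exactly this lottery in expected polynomial time.
\end{theorem}

The output format matters here. Some probabilities are doubly exponentially small in the number of alternatives, so they cannot be written as ordinary fractions of polynomial length.

BFR gives up two properties of RMEC, namely neutrality and proportional share. Our second result shows that \sd-efficiency cannot simply be added to the properties of RMEC. Any rule that adds it to anonymity, neutrality and proportional share can punish an agent for voting by an arbitrarily large factor.

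\begin{theorem}\label{thm:impossible}
For every $C\geq 1$ there are a set of alternatives, a profile in which each agent has three indifference classes, and an agent $i$ with the following property. Under every anonymous, neutral and \sd-efficient PSCF that satisfies proportional share, the probability of the two best classes of $i$ is more than $C$ times as large when $i$ abstains as when $i$ votes. In particular, on this set of alternatives no such PSCF satisfies strong \sd-participation.
\end{theorem}

Table~\ref{tab:compare} compares the rules.

\section{Related Work}

The axiomatic study of PSCFs goes back at least to Gibbard~\cite{Gib77}; see Brandt~\cite{Bra17} for a survey. Bogomolnaia and Moulin~\cite{BM01} introduced \sd-efficiency in random assignment. A lottery is \sd-efficient exactly when it maximizes welfare for some utilities consistent with the preferences~\cite{McL02,ABB15}. Both of our theorems use this point of view.

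The participation notions are those of~\cite{BBH15}. RSD satisfies the strongest of them, but its probabilities are \#P-hard to compute~\cite{ABB13}. Aziz~\cite{Azi16} studies participation for the maximal recursive rule, which is not \sd-efficient, and shows that the \sd-efficient egalitarian simultaneous reservation rule fails strong \sd-participation. He also restates the question of~\cite{BBH15}. The work closest to ours is that on RMEC~\cite{ALR18}.

Positive answers are known on two restricted domains. Under strict preferences, random dictatorship is \sd-efficient and satisfies very strong \sd-participation. Under dichotomous preferences the same is true of the Nash product rule~\cite{BMS05,ABM19}; see also~\cite{BBG22}. Both rules treat agents and alternatives symmetrically and satisfy proportional share. For the pairwise comparison extension in place of \sd, Brandt, Lederer, and Suksompong~\cite{BLS23} prove that efficiency and strict participation are incompatible for anonymous and neutral rules.

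BFR borrows two devices. Agents narrow down sets of alternatives in turn, as in serial dictatorship. Also, the weight of an unrepresented agent is raised until one of her favourite alternatives maximizes welfare, as in the sequential utilitarian rule of Brandl et al.~\cite{BBPS21} and the primal-dual covering algorithm of Bar-Yehuda and Even~\cite{BE81}. The participation guarantee comes from the order in which BFR serves the agents and from the way it sets the probabilities.

\section{Preliminaries}

Let $A=\{a_1,\dots,a_m\}$ be the set of alternatives. A profile $\succsim$ gives a weak order over $A$ to each member of a finite non-empty set $N\subset\mathbb{N}$ of $n$ agents. We write $\succsim_{-i}$ for the profile without agent $i$. A PSCF maps each profile to a lottery over $A$. For a lottery $p$ and $Y\subseteq A$, let $p(Y)=\sum_{a\in Y}p(a)$, and let $\one_Y$ be the indicator function of $Y$.

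A weak order is also called a \emph{type}. For a type $t$, the \emph{rank} $r_t(a)\in\{1,\dots,m\}$ is the position of the indifference class of $a$, with rank $1$ the best. The \emph{upper sets} of $t$ are the sets $\{a : r_t(a)\leq d\}$ with $d\geq1$. They are nested, and the smallest is the \emph{top class} $T_t$. We use the same terms for an agent and her type. We have $p\succsim_i^{\sd}q$ if $p(U)\geq q(U)$ for all upper sets $U$ of $i$, and $p\succ_i^{\sd}q$ if moreover one of these inequalities is strict.

\paragraph{Efficiency}
A lottery $p$ is \emph{\sd-efficient} if no lottery $q$ has $q\succsim_i^{\sd}p$ for all $i$ and $q\succ_i^{\sd}p$ for some $i$. This implies \emph{ex post efficiency}, which only asks that Pareto dominated alternatives get probability zero. A PSCF is efficient in either sense if all its outcomes are.

\paragraph{Participation}
A PSCF $f$ satisfies \emph{strong \sd-participation} if $f(\succsim)\succsim_i^{\sd}f(\succsim_{-i})$ for every profile with at least two agents and every agent $i$. It satisfies \emph{very strong \sd-participation} if, in addition, the preference is strict whenever $i$ strictly \sd-prefers some lottery to $f(\succsim_{-i})$. This last condition holds exactly when $f(\succsim_{-i})(T_i)<1$.

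\paragraph{Fairness}
A PSCF is \emph{anonymous} if renaming the agents does not change the outcome. It is \emph{neutral} if permuting the alternatives permutes the outcome in the same way. It satisfies \emph{proportional share}~\cite{ALR18} if each outcome $p$ has $p(\bigcup_{i\in S}T_i)\geq |S|/n$ for all $S\subseteq N$.

\section{Blocker-First Refinement}

Very strong participation forces the outcome to meet every top class. An efficient way of doing so may change drastically when one agent joins, and the change may bring in alternatives that she dislikes.

BFR therefore serves the types one at a time. The type being served refines the choices made so far and then vetoes as many bad alternatives as possible. The veto must spare part of the top class of each waiting type. The waiting type that restricts the veto most, its main \emph{blocker}, is served next. In this way a type is served as soon as its presence affects the run.

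\paragraph{Configurations}
The rule maintains a set $X\subseteq A$ of alternatives not yet vetoed, non-empty \emph{cells} $D_1,\dots,D_k$ with union $Z$, sets $S_1=A,S_2,\dots,S_k$, and a welfare function $W\colon A\to\mathbb{Z}$. In the end each cell supplies one alternative of the support. The following invariants will hold.
\begin{itemize}
\item[(I1)] $D_l\subseteq S_l$ for all $l$, and $D_j\cap S_l=\emptyset$ for $j<l$. Hence the cells are disjoint, the sets $S_l$ are distinct, and $k\leq m$.
\item[(I2)] $Z$ is the set of maximizers of $W$ on $X$.
\item[(I3)] Up to an additive constant, $W$ is a combination, with positive integer coefficients, of indicator functions of upper sets of agents. These sets include $S_2,\dots,S_k$ and every set on which \Refine{} has been called.
\end{itemize}
There are two operations.

\smallskip\noindent
$\Open(t)$ is applied when $T_t$ meets $X$ but not $Z$. It adds a cell $D_{k+1}$ consisting of the maximizers of $W$ on $T_t\cap X$, and sets $S_{k+1}=T_t$. It then adds $\lambda\one_{T_t}$ to $W$, where $\lambda=\max_XW-\max_{T_t\cap X}W$.

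\smallskip\noindent
$\Refine(U)$ is applied to an upper set $U$ of an agent. It starts with $g=\one_U$. For $l=1,\dots,k$ in turn, it computes $\beta_l=\max_{D_l}g$ and subtracts $\beta_l\one_{S_l}$ from $g$. It then replaces each $D_l$ by $\{a\in D_l: g(a)=0\}$ and $W$ by $2^{m+1}W+g$.

\smallskip
The \emph{crossing index} of $U$ is the least $l$ such that exactly one of $D_1$ and $D_l$ meets $U$. It is $\infty$ if there is no such $l$.

\paragraph{The order of service}
We use three constants that depend only on $m$:
\[
K=m^m,\qquad \Lambda=16(m+1)K,\qquad G=K\Lambda .
\]
Number the types by $\rho(t)=1+\sum_{j=1}^m(r_t(a_j)-1)m^{j-1}$, an injection into $\{1,\dots,K\}$. Algorithm~\ref{alg:bfr} determines the support of the outcome. Note that the keys of waiting types are distinct and at most $\Lambda/16$. Blockers have larger keys than other types, and among blockers a larger value of $b$ gives a larger key.

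\begin{algorithm}[t]
\caption{The support of BFR}\label{alg:bfr}
Start with $k=1$, $X=D_1=S_1=A$ and $W=0$. Every type $t$ that occurs in the profile is \emph{waiting} and has \emph{key} $\rho(t)$. While some type is waiting, perform step $s=1,2,\dots$ as follows.
\begin{enumerate}
\item Let $t_s$ be the waiting type with the largest key, and let $\kappa_s$ be that key. The type $t_s$ is no longer waiting.
\item If $T_{t_s}\cap Z=\emptyset$, call $\Open(t_s)$.
\item Denote the present cells by $D_1^s,\dots,D_{k_s}^s$. For every upper set $U$ of $t_s$, let $c_s(U)$ be its crossing index for these cells. Call $\Refine(U)$ on all these sets in non-increasing order of $c_s(U)$, breaking ties by size.
\item Let $w=\max_{a\in Z}r_{t_s}(a)$. The step is \emph{active} if it opened a cell or if $r_{t_s}(a)>w$ for some $a\in X$.
\item For each waiting type $u$, let $b(u)=\min_{a\in T_u\cap X}r_{t_s}(a)$. If $b(u)>w$, then $u$ is a \emph{blocker} and gets key $Kb(u)+\rho(u)$. Otherwise it gets key $\rho(u)$.
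\item Delete from $X$ every $a$ such that $r_{t_s}(a)>w$ and $r_{t_s}(a)>b(u)$ for all waiting $u$.
\end{enumerate}
Return $x_1,\dots,x_k$, where $x_l$ is the alternative of least index in the final cell $D_l$.
\end{algorithm}

\paragraph{The probabilities}
Each cell $l$ gets a \emph{height} $h_l$ and a \emph{mantissa} $\mu_l$. The first cell has $h_1=0$ and $\mu_1=1$.

Let $\kappa^{(1)},\kappa^{(2)},\dots$ be the keys $\kappa_s$ of the active steps, in order. Put $H_e=\sum_{d=1}^{e}\kappa^{(d)}\Lambda^{2m-d}$. If cell $l$ is opened in the $e$-th active step, then
\begin{equation}\label{eq:height}
h_l=G\,\bigl(H_{e-1}+\Lambda-\kappa^{(e)}\bigr).
\end{equation}
Thus a larger key gives more weight to the cell opened in that step and less weight to all later cells.

For $l\geq2$, let $\sigma_{s,l}=+1$ if $l=c_s(U)$ for some upper set $U$ of $t_s$ that is disjoint from $D_1^s$. In all other cases, including cells opened after step $s$, let $\sigma_{s,l}=-1$. With $n_s$ the number of agents of type $t_s$, put
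\begin{equation}\label{eq:mantissa}
\theta_s=\Bigl(2\kappa_s-\frac1{n_s}\Bigr)\Lambda^{-s},\qquad
\mu_l=1+\sum_s\sigma_{s,l}\,\theta_s .
\end{equation}
The outcome of BFR gives each $x_l$ a probability proportional to the \emph{weight} $\mu_l2^{-h_l}$, and all other alternatives probability zero.

\begin{example}
The following dichotomous profile is from~\cite{ALR18}. We list only top classes, and $(a_1,\dots,a_4)=(a,b,c,d)$.
\[
1,2,3,4:\{d\}\qquad 5,6:\{c,d\}\qquad 7,8:\{b,d\}\qquad 9:\{a,b\}\qquad 10:\{a,c\}
\]
RMEC returns $\frac1{10}b+\frac1{10}c+\frac8{10}d$, which is \sd-dominated by $\frac1{10}a+\frac9{10}d$.

BFR first serves $\{a,b\}$, which refines $D_1$ to $\{a,b\}$. Its veto of $c$ and $d$ is blocked by $\{d\}$ and $\{c,d\}$. So $\{d\}$ is served next and opens $D_2=\{d\}$. Then $\{a,c\}$ refines $D_1$ to $\{a\}$, and the last two types leave the cells unchanged. The support is $\{a,d\}$, and almost all probability goes to $a$. The outcome is \sd-efficient but far from proportional.
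\end{example}

\section{Properties of BFR}

We first check that the rule is well defined and describe the effect of a step.

\begin{lemma}\label{lem:operations}
\Open{} and \Refine{} preserve (I1)--(I3) and leave all cells non-empty. If $l$ is at most the crossing index of $U$, then $\Refine(U)$ replaces $D_l$ by $D_l\cap U$ when this set is non-empty, and leaves $D_l$ unchanged otherwise.
\end{lemma}

\begin{proof}
In $\Open(t)$, the number $\lambda$ is a positive integer because $T_t\cap Z=\emptyset$. Adding $\lambda\one_{T_t}$ keeps the maximum of $W$ on $X$ and adds exactly $D_{k+1}$ to the maximizers. The invariants follow.

Consider $\Refine(U)$. By (I1), iterations after the $l$-th do not change $g$ on $D_l$. So the final $g$ has maximum $0$ on every cell, and the new cells are non-empty. Each iteration at most doubles $\max_A|g|$. Hence $|g|\leq2^m$ and $|\beta_l|\leq2^m$. Since $W$ is integral, the maximizers of $2^{m+1}W+g$ on $X$ are the points of $Z$ with $g=0$, which gives (I2). For $l\geq2$ the coefficient of $\one_{S_l}$ is now at least $2^{m+1}-2^m$. Apart from the constant, no other coefficient decreases, and $\one_U$ has been added. This gives (I3), and (I1) survives the shrinking of cells.

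Let $c$ be the crossing index of $U$. The first iteration subtracts a constant from $g$. For $1<l<c$, the function $\one_U$ has the same maximum on $D_l$ as on $D_1$, so $\beta_l=0$. Therefore, on each $D_l$ with $l\leq c$, the final $g$ differs from $\one_U$ by a constant. This proves the last claim.
\qed
\end{proof}

Line~6 deletes no point of $Z$ and leaves a point of $T_u$ in $X$ for every waiting $u$. So the invariants hold throughout, \Open{} is applicable whenever it is called, and $b(u)$ is always defined. Also, $X$ is always an intersection of upper sets of agents.

\begin{lemma}\label{lem:serve}
Let $U$ be an upper set of $t_s$ and let $l\leq\min\{c_s(U),k_s\}$. If $D_l^s$ meets $U$, then $D_l\subseteq U$ from the end of line~3 of step $s$ onwards. Hence $x_l\in U$ if and only if $D_l^s$ meets $U$. Moreover, every agent's top class contains some $x_l$.
\end{lemma}

\begin{proof}
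We show by induction over the calls in line~3 that, when $\Refine(U)$ is called, each cell $D_l$ with $l\leq c_s(U)$ still contains all alternatives that $t_s$ ranks best in $D_l^s$. This statement implies that such a cell meets $U$ if and only if $D_l^s$ does, so that the current crossing index of $U$ is still $c_s(U)$.

Every earlier call was on a set $U'$ with $c_s(U')\geq c_s(U)$. By the induction hypothesis and Lemma~\ref{lem:operations}, that call either left $D_l$ unchanged or replaced it by the non-empty set $D_l\cap U'$. In both cases the best alternatives were kept, which completes the induction. The first claim now follows from Lemma~\ref{lem:operations} and the fact that cells only shrink.

After line~2, the set $T_{t_s}$ meets some cell. The first such cell has index $1$ or $c_s(T_{t_s})$, so the first claim applies to it.
\qed
\end{proof}

\begin{proposition}\label{prop:efficient}
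BFR is anonymous and \sd-efficient.
\end{proposition}

\begin{proof}
The rule uses only the number of agents of each type, so it is anonymous. Suppose that $q$ \sd-dominates the outcome $p$, and consider the final $X$ and $W$. The set $X$ is an intersection of upper sets of agents, each of which has probability $1$ under $p$. Hence $q(X)=1$. Every upper set of every agent has been refined, so by (I3) the expectation of $W$ is strictly larger under $q$ than under $p$. But by (I2), $p$ is supported on the maximizers of $W$ on $X$, a contradiction.
\qed
\end{proof}

Next we record some bounds on the weights. An active step opens a cell, deletes an alternative from $X$, or has a blocker. In the last case the next step opens a cell, because the top class of a blocker is disjoint from $Z$. If there are $k$ cells in the end, the number of active steps is therefore at most $(k-1)+(m-k)+(k-1)\leq2m-2$. It follows that a cell $l$ opened in the $e$-th active step satisfies
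\begin{equation}\label{eq:between}
H_{e-1}<h_l/G<H_{e-1}+\Lambda\leq H_e .
\end{equation}
So $0=h_1<h_2<\dots<h_k$ are multiples of $G$. From $1\leq\kappa_s\leq\Lambda/16$ we get $0<\theta_s<\Lambda^{1-s}/8$, and thus
\begin{equation}\label{eq:tail}
\sum_{j>s}\theta_j<\Lambda^{-s}/4\qquad\text{for all }s\geq0 .
\end{equation}
In particular, $3/4<\mu_l<5/4$ for all $l$.

\begin{proposition}\label{prop:time}
The alternatives $x_l$, the mantissas $\mu_l$ and the binary expansions of the heights $h_l$ can be computed in time polynomial in $n$ and $m$. The outcome can be sampled exactly in expected polynomial time.
\end{proposition}

\begin{proof}
There are at most $n$ steps, each with at most one call to \Open{} and at most $m$ calls to \Refine. A call lengthens the values of $W$ by $O(m)$ bits, so they have $O(nm^2)$ bits throughout. The heights are below $G\Lambda^{2m}$ and so have $O(m^2\log m)$ bits. Each mantissa is a sum of at most $n+1$ rational numbers of polynomial length.

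To sample, choose $l$ uniformly, accept $x_l$ with probability $\frac45\mu_l\cdot2^{-h_l}$, and repeat until an alternative is accepted. The factor $2^{-h_l}$ is simulated by tossing a fair coin until the first tail or the $h_l$-th head, which takes at most two tosses in expectation. Because of the first cell, each round succeeds with probability at least $4/(5m)$.
\qed
\end{proof}

We turn to participation. The \emph{leading index} of a set $Y$ that meets the support is the least $l$ with $x_l\in Y$. The next lemma reduces comparisons of probabilities to comparisons of leading cells. Put $\varepsilon=2^{2-G}$. Since $2^\Lambda\geq32\Lambda$, we have $2^G\geq32\Lambda^K$ and so $3\varepsilon<\Lambda^{-K}/2$.

\begin{lemma}\label{lem:leading}
Let $p$ and $p'$ be two outcomes of BFR, in which $Y$ has leading indices $l$ and $l'$. Then $p(Y)>p'(Y)$ if $h_l<h'_{l'}$, and also if $h_l=h'_{l'}$ and $\mu_l-\mu'_{l'}\geq\Lambda^{-K}/2$.
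\end{lemma}

\begin{proof}
The cells after the $l$-th have total weight at most $\frac54\,2^{-h_l}\sum_{j\geq1}2^{-jG}\leq\varepsilon2^{-h_l}$. In particular, the sum of all weights lies in $[1,1+\varepsilon]$. Hence
\[
(\mu_l-2\varepsilon)\,2^{-h_l}\leq p(Y)\leq(\mu_l+\varepsilon)\,2^{-h_l},
\]
and likewise for $p'$. Both claims follow, because distinct heights differ by at least $G$ and $3\varepsilon<\Lambda^{-K}/2$.
\qed
\end{proof}

The following lemma is where the order of service is used.

\begin{lemma}\label{lem:runs}
Let agent $i$ be the only agent of type $t_s$, and mark the run on $\succsim_{-i}$ by primes. Let $k$ be the number of cells, and $X_s$ the set $X$, at the start of step $s$ of the run on $\succsim$.
\begin{itemize}
\item[(a)] All $x'_l$ lie in $X_s$. For $l\leq k$ we have $x'_l\in D_l^s$ and $h'_l=h_l$.
\item[(b)] For $2\leq l\leq k$ we have $\sigma_{s,l}\,(\mu_l-\mu'_l)\geq\Lambda^{-K}/2$.
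\item[(c)] If step $s$ opens a cell, then $h_{k+1}<h'_l$ for all cells $l>k$ of the primed run.
\item[(d)] If step $s$ is active, then every cell opened after step $s$ has greater height than every cell of the primed run.
\end{itemize}
\end{lemma}

\begin{proof}
Lines~2--4 do not depend on the waiting types, and in line~5 each key is computed separately. Line~6 depends on the waiting types only through the one with the largest key, which is served next. By induction, the two runs thus agree up to and including line~5 of step $s-1$, except that $t_s$ is missing from the primed run. In line~6 of that step the primed run deletes at least as much. (For $s=1$ the runs have the same initial configuration.) This proves (a). It also shows that the steps before $s$ contribute identically to \eqref{eq:height} and \eqref{eq:mantissa} in both runs. Finally, at the start of step $s$, every type $u$ that is waiting in the primed run has key at most $\kappa_s-1$, and hence $\rho(u)\leq\kappa_s-1$.

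(b) We have $\theta_s=(2\kappa_s-1)\Lambda^{-s}$ and $\theta'_s\leq(2\kappa_s-2)\Lambda^{-s}$, where $\theta'_s=0$ if the primed run has no step $s$. By \eqref{eq:tail}, applied to both runs,
\[
\sigma_{s,l}\,(\mu_l-\mu'_l)\geq\theta_s-\theta'_s-\Lambda^{-s}/2\geq\Lambda^{-s}/2 .
\]
There are at most $K$ types, so $s\leq K$.

(c) and (d) Let step $s$ be the $e$-th active step. The first $k$ cells have height below $GH_e$, and by \eqref{eq:between} the cells opened after step $s$ have height above $GH_e$. It therefore suffices to prove that each cell $l>k$ of the primed run satisfies
\[
H_{e-1}+\Lambda-\kappa_s<h'_l/G<H_e .
\]
If there is such a cell, the primed run has an $e$-th active step, say with key $\kappa'$. This step is either step $s$, or a later step that directly follows an inactive one. An inactive step has no blockers, so it resets the key of each waiting type $u$ to $\rho(u)$. In both cases $\kappa'\leq\kappa_s-1$. Cell $l$ is opened in the $e$-th active step or later, so $h'_l/G\geq H_{e-1}+\Lambda-\kappa'$, which gives the lower bound. For the upper bound, \eqref{eq:between} yields
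\[
h'_l/G<H_{e-1}+(\kappa_s-1)\Lambda^{2m-e}+\sum_{d=e+1}^{2m}(\Lambda-1)\Lambda^{2m-d}<H_e .
\]
\qed
\end{proof}

We can now show that voting strictly raises the probability of \emph{every} upper set of the voter, unless that probability was already $1$.

\begin{proposition}\label{prop:participation}
Let $p$ and $p'$ be the outcomes of BFR on $\succsim$ and $\succsim_{-i}$. For every upper set $U$ of $i$, we have $p(U)=1$ or $p(U)>p'(U)$. Hence BFR satisfies very strong \sd-participation.
\end{proposition}

\begin{proof}
Let $i$ have type $t_s$, and suppose that $p(U)<1$. By Lemma~\ref{lem:serve}, $p(U)>0$. Let $Y$ be whichever of $U$ and $A\setminus U$ does not contain $x_1$, and let $l\geq2$ be its leading index in $p$. By Lemma~\ref{lem:serve}, one of three situations occurs.
\begin{itemize}
\item[(A)] $D_1^s$ is disjoint from $U$. Then $c_s(U)$ is finite, because $T_{t_s}$ meets a cell after line~2. We have $Y=U$, $l=c_s(U)$ and $\sigma_{s,l}=+1$.
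\item[(B)] $D_1^s$ meets $U$ and $c_s(U)$ is finite. Then $Y=A\setminus U$, $l=c_s(U)$ and $D_l^s\subseteq Y$. Every upper set of $t_s$ that is disjoint from $D_1^s$ is contained in $U$, so it is also disjoint from $D_l^s$. Hence $\sigma_{s,l}=-1$.
\item[(C)] $D_1^s$ meets $U$ and $c_s(U)=\infty$. Then $Y=A\setminus U$, and $Z\subseteq U$ after line~3 of step $s$. So cell $l$ is opened after step $s$, and $\sigma_{s,l}=-1$.
\end{itemize}
Write $\sigma=\sigma_{s,l}$. In all three situations we have to show that $\sigma\,(p(Y)-p'(Y))>0$.

\medskip\noindent
\emph{Case 1: another agent has type $t_s$.}
Algorithm~\ref{alg:bfr} runs identically on both profiles. The only difference is that $\theta_s=\theta'_s+\delta$ for some $\delta>0$, so $\mu_j=\mu'_j+\sigma_{s,j}\delta$ for all $j\geq2$. Let $y,y'$ be the total weights of $Y$ in the two runs, and let $v,v'$ be those of $A\setminus Y$. As in the proof of Lemma~\ref{lem:leading},
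\[
\sigma(y-y')\geq\delta(1-\varepsilon)2^{-h_l},\qquad y'\leq2\cdot2^{-h_l},\qquad |v-v'|\leq\delta\varepsilon,\qquad v'\geq1 .
\]
Therefore
\[
\sigma(yv'-y'v)=\sigma(y-y')v'-\sigma y'(v-v')\geq\delta(1-3\varepsilon)2^{-h_l}>0 .
\]
This suffices, since $p(Y)-p'(Y)$ has the sign of $yv'-y'v$.

\medskip\noindent
\emph{Case 2: $i$ is the only agent of type $t_s$.}
We use the notation and parts (a)--(d) of Lemma~\ref{lem:runs}. If $p'(Y)>0$, let $l'$ be the leading index of $Y$ in $p'$.

In situation (A) we are done if $p'(Y)=0$, so assume otherwise. We have $l\leq k+1$, and the cells $D_j^s$ with $j<l$ are disjoint from $Y$. So $l'\geq l$ by (a). If $l=k+1$, then $h_l<h'_{l'}$ by (c). If $l\leq k$ and $l'>l$, then $h_l=h'_l<h'_{l'}$. If $l'=l\leq k$, the heights agree and $\mu_l-\mu'_l\geq\Lambda^{-K}/2$ by (b). In each case Lemma~\ref{lem:leading} gives $p(Y)>p'(Y)$.

In situation (B) we have $l\leq k$, because a cell opened in step $s$ lies in $T_{t_s}\subseteq U$. By (a), $x'_l\in Y$, so $l'\leq l$. If $l'<l$, then $h'_{l'}<h_l$. If $l'=l$, the heights agree and $\mu'_l-\mu_l\geq\Lambda^{-K}/2$ by (b). Lemma~\ref{lem:leading} gives $p'(Y)>p(Y)$.

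In situation (C), the alternative $x_l$ lies outside $U$ and survives line~6 of step $s$. At that point $Z\subseteq U$, so $r_{t_s}(x_l)>w$. Hence step $s$ is active, and some waiting type $u$ has $b(u)\geq r_{t_s}(x_l)$. The latter implies $T_u\cap X_s\subseteq Y$. The type $u$ also occurs in $\succsim_{-i}$, so by Lemma~\ref{lem:serve} and (a) the support of $p'$ meets $T_u\cap X_s$. Thus $l'$ exists, and $h'_{l'}<h_l$ by (d). Lemma~\ref{lem:leading} gives $p'(Y)>p(Y)$.

\medskip
This proves the first claim, and with it $p\succsim_i^{\sd}p'$. Taking $U=T_i$ shows that the preference is strict whenever $p'(T_i)<1$.
\qed
\end{proof}

Propositions~\ref{prop:efficient}, \ref{prop:time} and~\ref{prop:participation} together prove Theorem~\ref{thm:main}.

\bigskip
BFR uses the indices of the alternatives to order the types, and the example shows that it violates proportional share. We now prove that no \sd-efficient rule with strong \sd-participation has all three of anonymity, neutrality and proportional share.

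\begin{proof}[of Theorem~\ref{thm:impossible}]
Fix an integer $\gamma\geq C+2$ and let $\tau=2\gamma-1$. Take $2\gamma\tau+\tau+3$ disjoint \emph{groups} of $\gamma$ \emph{seats} each. The alternatives are
\begin{itemize}
\item one alternative $z$;
\item an alternative $g_P$ for each unordered pair $P$ of distinct groups;
\item an alternative $y_S$ for each set $S$ of $\tau$ seats that lie in $\tau$ different groups.
\end{itemize}
An agent in seat $v$ of group $\Gamma$ has three indifference classes. Her upper sets other than $A$ are
\begin{align*}
T_v&=\{g_P:\Gamma\in P\}\cup\{y_S: v\in S\},\\
U_\Gamma&=\{g_P:\Gamma\in P\}\cup\{y_S: S\cap\Gamma\neq\emptyset\}\cup\{z\}.
\end{align*}
Call a group \emph{full} if each of its seats holds an agent, and \emph{short} if exactly one seat is vacant. Consider a profile in which $c>2\gamma\tau$ groups are full and the remaining $d>\tau$ groups are short. It has $n=c\gamma+d(\gamma-1)$ agents. Let $p$ be the outcome of a PSCF as in the theorem. We claim that
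\begin{equation}\label{eq:forced}
p(U_\Gamma)=
\begin{cases}
2\gamma/n&\text{if $\Gamma$ is full},\\
\tau(\gamma-1)/n&\text{if $\Gamma$ is short}.
\end{cases}
\end{equation}

Consider the permutations of the seats that map groups to groups and occupied seats to occupied seats. They act on the agents and on the alternatives and preserve the profile. By anonymity and neutrality they preserve $p$. They are transitive on the agents in full groups, and also on the agents in short groups.

By \sd-efficiency, no lottery gives more probability than $p$ to both $T_v$ and $U_\Gamma$ for every agent. By the minimax theorem, there are non-negative weights on the two sets of each agent, not all zero, such that $p$ maximizes the expectation of the weighted sum $W$ of their indicator functions. We may average $W$ over the permutations above, since they preserve $p$. Then all agents in full groups have the same weights $\alpha$ on $T_v$ and $\beta$ on $U_\Gamma$, and all agents in short groups have the same weights $\alpha'$ and $\beta'$. Scale them so that $\max_AW=1$. Then $W=1$ on the support of $p$.

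Evaluate $W$ at $z$, at some $g_P$ with two full groups, and at some $y_S$ with $\tau$ occupied seats of short groups. This gives
\[
c\gamma\beta+d(\gamma-1)\beta'\leq1,\qquad
\gamma(\alpha+\beta)\leq\frac12,\qquad
\alpha'+(\gamma-1)\beta'\leq\frac1\tau .
\]
A full group in $P$ contributes at most $1/2$ to $W(g_P)$, and a short group contributes $(\gamma-1)(\alpha'+\beta')\leq(\gamma-1)/\tau<1/2$. So $g_P$ can be in the support only if both groups are full. To $W(y_S)$, the group of a seat in $S$ contributes
\begin{itemize}
\item $\alpha+\gamma\beta\leq\frac1{2\gamma}+\frac1c<\frac1\tau$, if the group is full;
\item $(\gamma-1)\beta'\leq\frac1d<\frac1\tau$, if the seat is vacant;
\item $\alpha'+(\gamma-1)\beta'\leq\frac1\tau$, if the seat is an occupied seat of a short group.
\end{itemize}
So $y_S$ can be in the support only if $S$ consists of occupied seats of short groups.

Proportional share for the agents in full groups now requires total probability at least $c\gamma/n$ on the alternatives $g_P$. For the agents in short groups it requires at least $d(\gamma-1)/n$ on the alternatives $y_S$. These bounds add up to $1$, so both are tight and $p(z)=0$. By symmetry, $U_\Gamma$ contains the fraction $2/c$ of the first amount if $\Gamma$ is full, and the fraction $\tau/d$ of the second if $\Gamma$ is short. It contains nothing of the other amount. This proves \eqref{eq:forced}.

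Now start from $c=2\gamma\tau+1$ and $d=\tau+2$, and let a new agent $i$ take the vacant seat of a short group $\Gamma$. Equation~\eqref{eq:forced} applies both before and after she joins. So the probability of $U_\Gamma$ falls from $\tau(\gamma-1)/n$ to $2\gamma/(n+1)$. The ratio of these numbers exceeds $(2\gamma-1)(\gamma-1)/(2\gamma)>\gamma-2\geq C$.
\qed
\end{proof}

For $\gamma=3$ the profile has $108$ agents, and by voting agent $i$ lowers the probability of her two best classes from $10/107$ to $6/108$.

\section{Discussion}

We have given an anonymous PSCF that is \sd-efficient and satisfies very strong \sd-participation on the domain of all weak orders. It runs in polynomial time with floating-point output and solves no linear programs. We have also shown that on this domain a rule with these two properties must give up anonymity, neutrality or proportional share. In that sense the efficiency of RMEC cannot be raised to \sd-efficiency at no cost. The proof of Theorem~\ref{thm:impossible} uses very little efficiency: it only needs that no lottery raises the probability of every proper upper set of every agent.

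\paragraph{Open questions}
BFR shows what is possible rather than what is fair. It puts almost all probability on one alternative, and it guarantees an agent's top class only probability $2^{-2^{O(m^2\log m)}}$. We do not know whether a rule with \sd-efficiency and very strong \sd-participation can use fractions of polynomial length, or can guarantee each top class probability $1/n$. We also do not know whether such a rule can be both anonymous and neutral once proportional share is dropped.

\end{document}
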